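# Following the Central Path at an Invariant Cost: An Interior-Point Algorithm for Linear and Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd observed that the known $O(\sqrt n L)$-iteration interior-point methods are not invariant under duplication of constraints, and do not extend to semi-infinite programming. We give an invariant method that, from a central starting point, reduces the duality gap of a problem with $n$ inequalities by a factor $e^L$ using $O(1+\sqrt nL)$ linear-system solves.

The method is also nearly optimal instance by instance. Suppose that some primal-dual trajectory of $K$ line segments stays, in every coordinate, within a fixed factor of the central path. Then the method needs $O(K\ln(e+L/K))$ matrix factorizations, whatever $n$ is, and $O(K\ln^2(e+\sqrt nL/K))$ solves.

With exact integration and maximization over the index set, the method applies unchanged to semi-infinite problems. From a strictly feasible primal-dual pair, a suitable barrier exponent yields any prescribed accuracy for continuous data. For nondegenerate $C^2$ problems, a sufficiently large fixed exponent yields local linear convergence, uniformly over sufficiently fine discretizations.

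## 1. Introduction

This paper takes up questions raised by Todd [13] about interior-point methods when the number $n$ of inequalities tends to infinity. He called a method *invariant* if repeating every constraint the same number of times leaves its iterates unchanged. He found several invariant $O(nL)$-iteration methods, but no invariant $O(\sqrt nL)$-iteration method. He extended the former to semi-infinite problems, without convergence results, and suggested that $n$ might be the wrong parameter for measuring their cost. Tunçel and Todd [14] later obtained bounds in terms of smoothness for some subclasses of problems.

We treat finite and semi-infinite problems together. Let $T$ be a compact metric space and $\nu$ a probability measure with support $T$. Let $a:T\to\mathbb R^m$ and $\gamma:T\to\mathbb R$ be continuous, the components of $a$ being linearly independent. The problems are

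$$\text{(SID)}\qquad \max\ b^Ty,\qquad \sigma_y:=\gamma-a^Ty\ge0,$$

$$\text{(SIP)}\qquad \min\ \int\gamma\xi,\qquad \int a\xi=b,\quad \xi\in C(T),\quad \xi\ge0 .$$

Operations on functions are pointwise, and integrals are with respect to $\nu$ unless another measure is shown. A feasible pair has duality gap $\int\xi\sigma_y$.

A finite linear program has $T=\{1,\dots,n\}$, $\nu$ uniform, and $\xi_j=nx_j$. As in [13], the method is conceptual when $T$ is infinite: integrals and maxima over $T$ are taken to be exact. Arithmetic is exact throughout.

The usual instance-dependent measures of path-following cost are not suited to this setting. The curvature integral of Sonnevend, Stoer and Zhao [12] is multiplied by $k^{1/4}$ when each constraint is repeated $k$ times. The method of Allamigeon, Dadush, Loho, Natura and Végh [1] competes with every polygonal trajectory in a wide neighborhood of the central path, but loses a factor $O(n^{1.5}\ln n)$. Dadush, Ma, Natura and Végh [3] obtain optimal path following in the Euclidean neighborhood, but that neighborhood shrinks as constraints are repeated.

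We compare instead with trajectories that stay within a fixed factor of the central path in each coordinate. This class is invariant, and it includes all polygonal trajectories in the Euclidean neighborhood of radius $1/2$. We show that one invariant algorithm matches every member of the class up to logarithmic factors. In the number of factorizations, the overhead does not involve $n$ at all. The class is smaller than that of [1], and our overhead, unlike theirs, depends logarithmically on $L$.

Our subject is the central path of a fixed measure. Methods that reweight the constraints [8] or use cutting planes [6,15] have better worst-case bounds when $n$ is much larger than $m$, and we do not improve those bounds.

Several ingredients are borrowed. Extending a function quadratically outside a box, so that one preconditioner serves everywhere, is used by Bubeck, Cohen, Lee and Li [2] and by Kathuria, Liu and Sidford [7]. Making several corrections with one factorization is common in practice [4]. Proposition 3.3 is a pointwise form of the polarization argument of [1]. Schiela [11] uses barriers of higher order to keep central paths interior in function space.

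Section 2 describes the algorithm. Section 3 proves its invariance and the complexity bounds. Section 4 treats semi-infinite problems and their discretizations, and Section 5 lists some open questions.

## 2. A path-following algorithm

Fix an exponent $q\ge1$, and let $f'(s)=-s^{-q}$. The logarithmic barrier is the case $q=1$. We call $y$ *central* for $\mu>0$ if $\sigma_y>0$ and

$$\mu\int a\,\sigma_y^{-q}=b. \tag{1}$$

Such a point minimizes the strictly convex function $-b^Ty+\mu\int f(\sigma_y)$, so it is unique. The function $\mu\sigma_y^{-q}$ is then feasible in (SIP).

We start from a central point for some $\mu_0$. Any strictly feasible pair $(\xi^0,\sigma^0)$ can be made central. To do so, divide each constraint by $\sigma^0(t)$ and replace $\nu$ by the probability measure proportional to $\xi^0\sigma^0\nu$. The pair becomes

$$\sigma^0\equiv1,\qquad \xi^0\equiv\mu_0, \tag{2}$$

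which is central for every $q$.

Put $\mu=\mu_0e^{-\tau}$. When the central point exists, we denote it by $y(\tau)$, with slack $\sigma(\tau)$, primal solution $\xi(\tau)$ and gap $g(\tau)$. We write $\ell(\tau):=\ln\sigma(\tau)$. The task is to go from $\tau=0$ to $\tau=L$.

For a positive $\sigma\in C(T)$, define

$$Z:=\int\sigma^{1-q},\qquad d\pi:=Z^{-1}\sigma^{1-q}d\nu,\qquad u:=a/\sigma,\qquad M:=\int uu^T\,d\pi, \tag{3}$$

and let $\|\cdot\|_\sigma$ be the norm of $L^2(\pi)$. The *roughness* of $\sigma$ is

$$\kappa(\sigma):=\max_T u^TM^{-1}u=\max_{v=a^Tz\ne0}\frac{\|v/\sigma\|_\infty^2\int\sigma^{1-q}}{\int v^2\sigma^{-q-1}}\ \ge 1. \tag{4}$$

The last expression shows that

$$\|\ln\sigma-\ln\sigma'\|_\infty\le x\quad\Longrightarrow\quad\kappa(\sigma')\le e^{2(q+1)x}\kappa(\sigma). \tag{5}$$

It also shows that $\kappa\le n$ for a finite problem with $q=1$ and $\nu$ uniform.

**Proposition 2.1.** Near any $\tau$ at which it exists, the path is defined and continuously differentiable. With $v:=a^Ty'(\tau)$ and $\sigma=\sigma(\tau)$,

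$$q\int v^2\sigma^{-q-1}=\int v\sigma^{-q},\qquad \|\ell'\|_\infty\le\sqrt{\kappa(\sigma)},\qquad g'\le-g/q. \tag{6}$$

If the path exists on a bounded interval $[0,\bar\tau)$ and $\ell$ is bounded there, then it extends beyond $\bar\tau$.

*Proof.* Apply the implicit function theorem to (1). Differentiating (1) and multiplying by $y'$ gives the identity in (6).

Since $\ell'=-v/\sigma$, the identity reads $q\|\ell'\|_\sigma^2=-\int\ell'\,d\pi$. Hence $\|\ell'\|_\sigma\le1/q$, and (4) bounds $\|\ell'\|_\infty$. From $g=\mu\int\sigma^{1-q}$ we get
$$g'/g=-1-(q-1)\int\ell'\,d\pi\le-1/q .$$

Finally, if $\ell$ is bounded then so is $y$. Any limit point as $\tau\uparrow\bar\tau$ has positive slack and satisfies (1). $\square$

The basic operation is a *trial*. It receives a target $\tau$ and a positive guess $\hat\sigma\in C(T)$ for $\sigma(\tau)$. The guess need not be the slack of any point.

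Fix a parameter $r\ge1$, and set
$$E:=e^{5r},\qquad \alpha:=q(4E)^{-q-1},\qquad\beta:=q(4E)^{q+1},\qquad\zeta:=\frac1{40qE}.$$
In this section and the next, $C$ denotes constants of size $e^{O(qr)}$ that depend only on $q$ and $r$.

Let $\varphi$ be the $C^2$ function on $\mathbb R$ that equals $f$ on $[1/(4E),4E]$ and is quadratic on either side. Then $\alpha\le\varphi''\le\beta$. Form the quantities (3) for $\hat\sigma$, and put

$$s_y:=\sigma_y/\hat\sigma,\qquad G(y):=\int\varphi(s_y)\,d\pi-\frac{b^Ty}{\mu Z},\qquad \operatorname{res}(y):=\|\nabla G(y)\|_{M^{-1}}.$$

The trial has three steps.

1. Let $y$ minimize $\int(s_y-1)^2d\pi$. Reject if $\operatorname{res}(y)>\beta E$.
2. While $\sqrt{\kappa(\hat\sigma)}\operatorname{res}(y)>\alpha\zeta$, replace $y$ by $y-\beta^{-1}M^{-1}\nabla G(y)$.
3. Reject unless $1/(2E)\le s_y\le2E$ on $T$. Otherwise accept, and return $y$ together with
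$$\xi:=\mu\hat\sigma^{-q}\big(s_y^{-q}-u^TM^{-1}\nabla G(y)\big).$$

If $q=1$ and $\hat\sigma$ is a dual slack, the first direction in step 2 is a combination of the dual affine-scaling and centering directions of [13].

We count two kinds of work. A *factorization* forms and factors $M$ and evaluates $\kappa$. A *solve* treats one system with the factored matrix, along with $O(m)$ scalar integrals and $O(1)$ maxima over $T$. For a finite problem they take $O(nm^2)$ and $O(nm)$ operations respectively.

**Proposition 2.2.**

(i) If $y(\tau)$ exists and $\|\ell(\tau)-\ln\hat\sigma\|_\infty\le5r$, the trial accepts.

(ii) If the trial accepts, then $y(\tau)$ exists and the output is strictly feasible. The functions $\sigma_y$ and $\xi$ are within a factor $e^{1/3}$ of $\sigma(\tau)$ and $\xi(\tau)$, and
$$\|\sigma(\tau)/\sigma_y-1\|_{\sigma_y}\le C/\sqrt{\kappa(\sigma_y)}. \tag{7}$$

(iii) A trial takes at most $C\ln(e+\sqrt{\kappa(\hat\sigma)})$ solves. If $h\ge0$ and $\hat\sigma$ is the slack of a point that is central or was accepted at $\tau-h$, it takes at most $C\ln(e+h\sqrt{\kappa(\hat\sigma)})$ solves.

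*Proof.* We have $\alpha M\preceq\nabla^2G\preceq\beta M$ everywhere. Thus $G$ has a unique minimizer $\bar y$, and each pass through step 2 multiplies the residual by at most $1-\alpha/\beta$. When step 2 ends,

$$\|y-\bar y\|_M\le\zeta/\sqrt{\kappa(\hat\sigma)},\qquad\|s_y-s_{\bar y}\|_\infty\le\zeta. \tag{8}$$

At any point with $1/(4E)\le s_y\le4E$, the equation $\nabla G(y)=0$ is the same as (1).

Under the hypothesis of (i), it follows that $\bar y=y(\tau)$ and $1/E\le s_{\bar y}\le E$. Step 1 projects the function $1$ onto an affine space containing $s_{\bar y}$. Its output therefore satisfies $\|y-\bar y\|_M\le E$, and so $\operatorname{res}(y)\le\beta E$. By (8), step 3 accepts.

For (ii), acceptance and (8) give $1/(4E)\le s_{\bar y}\le4E$. Hence $\bar y=y(\tau)$, and
$$|s_y/s_{\bar y}-1|\le4E\zeta=1/(10q).$$
Thus $(s_y/s_{\bar y})^{-q}$ lies in $[0.9,1.12]$. Moreover,
$$|u^TM^{-1}\nabla G(y)|\le\alpha\zeta\le0.01\,s_{\bar y}^{-q}.$$
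These estimates give the stated factors. Primal feasibility follows from
$$\int a\xi=\mu Z\Big(\int s_y^{-q}u\,d\pi-\nabla G(y)\Big)=b .$$
Since $\sigma_y$ is within a factor $2E$ of $\hat\sigma$, the corresponding norms and roughnesses agree up to a factor $C$. So the first inequality of (8) gives (7).

The first claim of (iii) holds because step 2 starts with residual at most $\beta E$. For the second we may assume $h\le1$. Step 1 returns the point with $s_y\equiv1$. Put $w:=\sigma(\tau-h)/\hat\sigma$. By (1), the gradient at this point is
$$\int(1-e^hw^{-q})\,u\,d\pi .$$
Its $M^{-1}$-norm is at most $\|1-e^hw^{-q}\|_{\hat\sigma}$, which by (7) is at most $C(h+\kappa(\hat\sigma)^{-1/2})$. The linear convergence of step 2 completes the proof. $\square$

Trials are grouped into *searches*. A search has a resolution $h_0$ and a rule for making guesses. Below, $\tau$ is the current parameter value. Every accepted trial becomes the current point, and the whole algorithm stops as soon as $\tau=L$.

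- Start with $h=h_0$. Try the target $\min\{\tau+h,L\}$ repeatedly, doubling $h$ after each acceptance. Call the first rejected target $\tau^+$.
- While $\tau^+-\tau>h_0$, try the midpoint. If it is rejected, it replaces $\tau^+$.

**The algorithm** repeats the following cycle. Let $\tau_A$ and $\sigma_A$ be the parameter and slack at the start of the cycle.

*Short move.* Search with the fixed guess $\hat\sigma=\sigma_A$ and with $h_0=E^{-q-1}\kappa(\sigma_A)^{-1/2}$. This takes a single factorization.

*Long move.* If now $\tau\ge\tau_A+1$, search again with $h_0=1$. When the current slack is $\sigma$, the guess for a target $\tau'$ is given by
$$\ln\hat\sigma=(1+\theta)\ln\sigma-\theta\ln\sigma_A,\qquad\theta=\frac{\tau'-\tau}{\tau-\tau_A}. \tag{9}$$

In (9) we always have $0\le\theta\le1$. Indeed, after accepted steps of lengths $1,2,\dots,2^{j-1}$ we have $\tau-\tau_A\ge2^j$, and bisection only shortens the steps.

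## 3. Invariance and complexity

Repeating each constraint $k$ times replaces $T$ by $T\times\{1,\dots,k\}$ and divides the measure equally among the copies. For a finite problem, $\xi$ is unchanged and each $x_j$ is split into $k$ equal parts, as in [13].

**Proposition 3.1.** The algorithm is invariant.

*Proof.* It uses $T$ only through pointwise operations, integrals and extrema. By induction, each function it forms on the larger index set consists of $k$ copies of the function formed on $T$. Such copying changes neither integrals nor extrema. $\square$

We now define the parameter that replaces $n$. Call a closed interval $I\subseteq[0,L]$ an *$r$-piece* if, for each $t\in T$, the function $\tau\mapsto\ell(\tau)(t)$ is within $r$ on $I$ of an affine function with slope in $[-1,1]$. The affine function may depend on $t$.

Let $N_r$ be the least number of $r$-pieces covering $[0,L]$. This number is invariant. Using only the slope zero, we find

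$$N_r\le1+\frac1r\int_0^L\|\ell'(\tau)\|_\infty\,d\tau. \tag{10}$$

Let $\bar\kappa$ be the largest roughness of a guess used by the algorithm. By (5), (9) and Proposition 2.2(ii),

$$\ln\bar\kappa\le\ln\kappa(\sigma(0))+6(q+1)\Big(1+\max_{0\le\tau\le L}\|\ell(\tau)-\ell(0)\|_\infty\Big). \tag{11}$$

**Theorem 3.2.** Suppose the central path exists on $[0,L]$, and let $N=N_r$. The algorithm returns a strictly feasible pair with gap at most $2g(L)\le2e^{-L/q}g(0)$. It uses
$$O\big(N\ln(e+L/N)\big)\ \text{factorizations},$$
with an absolute implied constant, and at most
$$CN\ln^2\big(e+L\sqrt{\bar\kappa}/N\big)\ \text{solves}.$$

If long moves are omitted, it uses at most $N+L+1$ factorizations and at most $C\big(N+L\max_\tau\sqrt{\kappa(\sigma(\tau))}\big)$ solves.

*Proof.* Consider a cycle that starts in a piece $I$ with right endpoint $\tau_I$, and during which the algorithm does not stop.

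We first show that its short move ends beyond $\min\{\tau_I,\tau_A+1\}$. Suppose it ends at a value $\tau$ no larger than this. The definition of a piece and Proposition 2.2(ii) give
$$\|\ell(\tau)-\ln\sigma_A\|_\infty\le2r+1+\tfrac13<5r-1 .$$
As long as $\ell$ stays within $5r$ of $\ln\sigma_A$, (5) and (6) give $\|\ell'\|_\infty\le1/h_0$. The rejected target satisfies $\tau^+\le\tau+h_0$, so $\ell(\tau^+)$ is within $5r$ of $\ln\sigma_A$. This contradicts Proposition 2.2(i).

Next we show that the cycle ends beyond $\tau_I-1$. This is clear if the short move passes $\tau_I$. Otherwise the short move advances by more than $1$, so a long move is made.

Formula (9) is exact for affine functions of $\tau$. Hence, for any target $\tau'\in I$,
$$\|\ell(\tau')-\ln\hat\sigma\|_\infty\le r+(1+2\theta)\big(r+\tfrac13\big)\le4r+1\le5r,$$
and the trial accepts. The long move therefore ends with $\tau_I<\tau^+\le\tau+1$, as claimed.

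If the following cycle also starts in $I$, its short move passes $\tau_I$ or stops the algorithm. So there are at most $2N$ cycles.

It remains to bound the work in a cycle. A search that advances by $\Delta$ makes $O(\ln(e+\Delta/h_0))$ trials, and all its targets lie within $2\Delta+h_0$ of its start. A cycle that advances by $\Delta$ thus uses $O(\ln(e+\Delta))$ factorizations.

By Proposition 2.2(iii), each trial in this cycle uses at most $C\ln(e+\Delta\sqrt{\bar\kappa})$ solves. For long moves we use here that they occur only when $\Delta\ge1$. The cycle therefore uses at most $C\ln^2(e+\Delta\sqrt{\bar\kappa})$ solves.

The advances sum to $L$, and both $\ln(e+x)$ and $\ln^2(e+x)$ are concave on $x\ge0$. Pad the list of advances with zeros to length $2N$ and apply Jensen's inequality. This gives both bounds. The bound on the gap follows from (6) and Proposition 2.2(ii).

Without long moves, every cycle but the last either leaves a piece or advances by more than $1$. All guesses are then within a factor $e^{1/3}$ of central slacks. The last assertion follows from (5) and $\ln^2(e+x)\le1+x$. $\square$

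We now compare $N_r$ with the cost of other methods. Take $q=1$ for the rest of this section.

An *$R$-trajectory with $K$ segments* is a covering of $[\mu_0e^{-L},\mu_0]$ by $K$ closed subintervals, each carrying functions $\tilde\xi$ and $\tilde\sigma$ that are affine in $\mu$ and pointwise within a factor $R\ge1$ of the central $\xi$ and $\sigma$. The gap is affine along any feasible primal-dual segment, so $\mu$ is its natural parameter. We do not require the trajectory to be feasible, continuous or computable.

**Proposition 3.3.** If there is an $R$-trajectory with $K$ segments, then $N_r\le K$ for $r=\ln(5R^6)$.

*Proof.* Fix one segment and one index $t$. Rescale so that the segment covers $[\mu_1,1]$ and the central values at $t$ satisfy $\sigma\xi=\mu$, with $\sigma=\xi=1$ at $\mu=1$.

Let $A$ and $B$ be the values of $\sigma$ and $\xi$ at $\mu_1$, so that $AB=\mu_1$. Comparison with the affine functions gives, throughout the segment,
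$$\sigma\le R^2(A+\mu),\qquad\xi\le R^2(B+\mu). \tag{12}$$

Suppose $A\ge B$. Then $A\ge\sqrt{\mu_1}\ge\mu_1$. If $A\le1$, multiplying the inequalities (12) at $\mu=A$ gives $A\le4R^4A^2$. So $A\ge1/(4R^4)$, whether or not $A\le1$.

At the midpoint of the segment, $\sigma\ge A/(2R^2)$ and $\xi\ge1/(2R^2)$. Their product is at most $1$, so $A\le4R^4$.

Now $B=\mu_1/A\le4R^4\mu$, and (12) yields $\sigma\le5R^6$ and $\xi\le5R^6\mu$. Hence $|\ln\sigma|\le r$ on the segment.

If $B>A$, the same argument gives $|\ln\xi|\le r$, that is, $|\ln\sigma-\ln\mu|\le r$. Thus the segment corresponds to an $r$-piece with slopes $0$ and $-1$. $\square$

**Corollary 3.4.** Consider a finite problem with $n$ inequalities, $q=1$, $\nu$ uniform, and a central starting point.

(i) For any fixed $r$, the algorithm uses $O(1+\sqrt nL)$ factorizations and solves.

(ii) If there is an $R$-trajectory with $K$ segments, the algorithm with $r=\ln(5R^6)$ uses $O(K\ln(e+L/K))$ factorizations and at most $(2R)^{O(1)}K\ln^2(e+\sqrt nL/K)$ solves.

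*Proof.* Every roughness is at most $n$. By (6) and (10), $N_r\le1+\sqrt nL$. Theorem 3.2 and $\ln^2(e+x)\le1+x$ then give (i). The bounds of Theorem 3.2 increase with $N$, so Proposition 3.3 gives (ii). $\square$

Let us check that (ii) covers the Euclidean neighborhood. Suppose a strictly feasible pair $(\tilde\xi,\tilde\sigma)$ has gap $\mu$, and that $w:=\tilde\xi\tilde\sigma/\mu$ satisfies $\sum_j(w_j-1)^2\le\delta^2\le\frac14$. Let $P_j$ and $D_j$ be the ratios of $\tilde\xi_j$ and $\tilde\sigma_j$ to their central values.

Primal and dual displacements are orthogonal, so $\sum_j(P_j+D_j)=2n$. Since $P_jD_j=w_j$ and $\sum_jw_j=n$,

$$\sum_j\big(\sqrt{P_j}-\sqrt{D_j}\big)^2=\sum_j\big(1-\sqrt{w_j}\big)^2\le\delta^2. \tag{13}$$

Together with $\frac12\le w_j\le\frac32$, this gives $\frac14\le P_j,D_j\le4$. Hence (ii) applies with $R=4$ to every method whose steps are segments in the Euclidean neighborhood of radius $\frac12$. The predictor-corrector method of Mizuno, Todd and Ye [9] is an example.

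The algorithm can also be polynomially faster than all such methods. Take a problem and a compact range of $\mu$ on which some $\xi_j$ and $\sigma_j$ both have nonzero derivatives. Repeat each constraint $k$ times. Our cost does not change.

Now average a segment in the Euclidean neighborhood over the copies. The result is a segment for the original problem with $\delta=1/(2\sqrt k)$. A second difference of $\tilde\xi_j\tilde\sigma_j-\mu$ along it shows that the increments satisfy $\Delta\tilde\xi_j\Delta\tilde\sigma_j=O(k^{-1/2})$. By (13), its endpoints are within $O(k^{-1/2})$ of central points. So $\Delta\mu=O(k^{-1/4})$, and $\Omega(k^{1/4})$ segments are needed.

Finally, the curvature integral of [12] is $\int_0^L\|\ell'(1+\ell')\|_2^{1/2}d\tau$ in our notation, with the ordinary Euclidean norm. Since $|x|\le1+|x(1+x)|^{1/2}$, (10) gives
$$N_r\le1+L+\int_0^L\|\ell'(1+\ell')\|_\infty^{1/2}\,d\tau .$$
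Thus, apart from an additive term $L$, our factorizations are bounded by the same integral with the maximum norm in place of the Euclidean norm.

## 4. Semi-infinite problems

When $T$ is infinite, the central path can reach the boundary of the feasible region at a positive $\mu$. We first show that a suitable exponent postpones this until the gap is as small as we wish.

Assume the normalization (2), so that $g(0)=\mu_0$. The set
$$Y:=\Big\{y:\ \sigma_y\ge0,\ \int\sigma_y\le2\Big\}$$
is compact, because the components of $a$ are independent. For $\delta>0$, let
$$\chi(\delta):=\inf_{y\in Y}\ \nu\{t:\ \sigma_y(t)\le\min_T\sigma_y+\delta\}.$$
The slacks of points in $Y$ are equicontinuous, and balls of a fixed radius in $T$ have measure bounded away from zero. Hence $\chi(\delta)>0$.

**Theorem 4.1.** Assume (2). Let $0<\epsilon\le\mu_0$ and $\delta=\epsilon/(8\mu_0)$. Choose $q\ge1$ with $2^q\chi(\delta)>1$, and define $L$ by $e^{-L}=2(4\delta)^q$. Then the path exists on $[0,L]$. After finitely many solves, the algorithm returns a strictly feasible pair for (SIP) and (SID) with gap at most $2\epsilon$.

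*Proof.* Follow the path from $\tau=0$. Orthogonality gives $\int(\xi-\mu_0)(\sigma-1)=0$, so by (6)
$$\int\xi+\mu_0\int\sigma=g+\mu_0\le2\mu_0 .$$
Thus $y(\tau)\in Y$ and $\int\xi\le2\mu_0$.

If $\min_T\sigma\le\delta$ at some $\tau\le L$, then
$$\int\xi\ge\mu\,\chi(\delta)(2\delta)^{-q}\ge2\mu_0\,2^q\chi(\delta)>2\mu_0,$$
which is impossible. So $\ell$ stays bounded, and the path reaches $L$ by Proposition 2.1.

Hölder's inequality gives
$$g\le\mu^{1/q}\Big(\int\xi\Big)^{1-1/q}. \tag{14}$$
At $\tau=L$ the right side is at most $8\delta\mu_0=\epsilon$. Since $N_r$ is finite by (10), Theorem 3.2 applies. $\square$

A *discretization* replaces $\nu$ by a finitely supported probability measure on $T$ and keeps only the constraints in its support. The next result shows that refining the discretization does not make the work grow without bound.

**Proposition 4.2.** Suppose the path for $\nu$ exists on $[0,L]$, and let discretizations $\nu_k$ converge weakly to $\nu$. For all large $k$, the path for $\nu_k$ exists on $[0,L]$ and $N_r(\nu_k)\le N_{r/2}(\nu)$. The numbers of factorizations and solves needed to follow it are bounded independently of $k$.

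*Proof.* Take closed balls of a common small radius about the points $y(\tau)$, on which all slacks are uniformly positive. By equicontinuity, $\int f(\sigma_y)\,d\nu_k$ converges to $\int f(\sigma_y)\,d\nu$ uniformly on their union.

By strict convexity and compactness, the barrier objective for $\nu$ is larger on the boundary of each ball than at its center, by a uniform margin. For large $k$ the same holds for $\nu_k$, and the components of $a$ are independent on its support. So the central point for $\nu_k$ lies inside the ball.

The radius was arbitrary, so the functions $\ell$ converge uniformly in $\tau$ and $t$. Every $(r/2)$-piece for $\nu$ is therefore eventually an $r$-piece for $\nu_k$. The matrices (3) at $\tau=0$ also converge, so (11) bounds $\bar\kappa$ uniformly. Now apply Theorem 3.2. $\square$

To obtain a rate we impose the usual nondegeneracy conditions; see [5]. Let $T\subset\mathbb R^p$, and let $a$ and $\gamma$ be $C^2$ near $T$. Suppose the feasible region of (SID) is bounded and contains a point $y^\circ$ with positive slack. Call the problem *regular* if it has an optimal solution $y^*$ such that:

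- (R1) its slack vanishes exactly at interior points $t_1,\dots,t_J$ of $T$, and has a positive definite Hessian at each;
- (R2) the vectors $a(t_j)$ are independent, and $b=\sum_j\lambda_ja(t_j)$ with all $\lambda_j>0$;
- (R3) the vectors $a(t_j)$ and $\partial_ia(t_j)$ together span $\mathbb R^m$.

Then $y^*$ is unique. Indeed, every optimal slack vanishes with its gradient at each $t_j$, and (R3) applies.

Fix $c_0>0$. We say that a probability measure $\nu$ on $T$ has *mesh* $\rho_0$ if
$$c_0\rho^p\le\nu(B(t,\rho))\le\rho^p/c_0\qquad(t\in T,\ \rho_0\le\rho\le1), \tag{15}$$
and either $\rho_0=0$ or $\nu$ is a discretization. On a cube, this covers Lebesgue measure and uniform grids.

**Theorem 4.3.** Let the problem be regular and $q\ge(p+1)/2$. There are $\bar\mu,c>0$ with the following property. Suppose $\mu_0\le\bar\mu$, $L\ge1$, and $\nu$ has mesh
$$\rho_0\le c\,(\mu_0e^{-L})^{1/(2q-p)}.$$
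Then the path exists on $[0,L]$, and the algorithm started on it uses

(i) $O(L)$ factorizations if $q>(p+1)/2$, and $O(L^2)$ if $q=(p+1)/2$;

(ii) a number of solves polynomial in $L$;

(iii) $O(L)$ solves if $q>1+p/2$ and long moves are omitted.

The constants depend on the problem and on $c_0,q,r,\mu_0$, but not on $\nu$ or $L$.

*Proof.* Fix $\mu\in[\mu_0e^{-L},\mu_0]$ and put $\omega:=\mu^{1/(2q-p)}$, so that $\rho_0\le c\omega$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $\mu$ and $\nu$. We take $\bar\mu$ and $c$ as small as needed.

*Location of the central point.* A point feasible on the support of $\nu$ has slack at least $-O(\rho_0(1+|y|))$ on all of $T$. The original feasible region has no recession direction, so these points are uniformly bounded for small $\rho_0$.

Let $y$ minimize the lower semicontinuous function $-b^Ty+\mu\int f(\sigma_y)$ among these points, and write $\sigma=\sigma_y$. Compare $y$ with $(1-\theta)y^*+\theta y^\circ$ for small fixed $\theta>0$. This shows that every limit of $y$ as $\mu\to0$ is optimal. Hence $y\to y^*$, uniformly in $\nu$.

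Choose small disjoint balls $U_j\subset T$ about the $t_j$. By (R1), for small $\mu$ the function $\sigma$ has a minimizer $\hat t_j$ in $U_j$ that tends to $t_j$. Its value $\eta_j$ tends to zero, and
$$\sigma(t)-\eta_j\asymp|t-\hat t_j|^2\ \text{ on }U_j,\qquad\sigma\asymp1\ \text{ elsewhere}. \tag{16}$$

We claim that $\sigma>0$ on the support of $\nu$. For a discretization this follows from $f(0^+)=\infty$. If $\rho_0=0$, a zero of $\sigma$ would give $\int\sigma^{-q}=\infty$ by (15) and (16). The objective would then have derivative $-\infty$ in the direction of $y^\circ$, a contradiction. So $y$ is central.

*Shape of the slack.* Put $\xi=\mu\sigma^{-q}$. We have
$$\int\xi\lesssim\int\xi\sigma_{y^\circ}=g+b^T(y-y^\circ).$$
With (14), this gives $\int\xi\lesssim1$. The mass of $\xi$ outside the $U_j$ is $O(\mu)$. So if the $U_j$ and then $\bar\mu$ are small enough, (1) and (R2) give
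$$\lambda_j/2\le\mu\int_{U_j}\sigma^{-q}\le2\lambda_j . \tag{17}$$

If $\rho_0>0$ and $\eta_j<\rho_0^2$, then the ball $B(\hat t_j,\rho_0)$ contributes at least a constant times $(\omega/\rho_0)^{2q-p}$ to the middle of (17). This is impossible for small $c$. Thus $\eta_j\ge\rho_0^2$ and $\eta_j>0$.

Summing over dyadic annuli gives $\int_{U_j}\sigma^{-q}\asymp\eta_j^{p/2-q}$. By (17), $\eta_j\asymp\omega^2$. With $d(t):=\min_j|t-\hat t_j|$, we conclude that
$$\sigma\asymp(\omega+d)^2\quad\text{on }T. \tag{18}$$
The same summation shows that $I_k:=\int(\omega+d)^{-k}$ is $O(\omega^{p-k})$ for $k>p$, and $O(\ln(1/\omega))$ for $k=p$.

*Speed of the path.* For $v=a^Tz$, put
$$Q_j:=|v(\hat t_j)|/\omega+|\nabla v(\hat t_j)|,\qquad Q:=\max_jQ_j .$$
By (R3), $|z|\lesssim Q$. Since $a$ is Lipschitz, $|v|\lesssim Q(\omega+d)$. Therefore
$$\|v/\sigma\|_\infty\lesssim Q/\omega,\qquad\int|v|\sigma^{-q}\lesssim Q\,I_{2q-1}. \tag{19}$$

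Take $j$ with $Q_j=Q$. Move from $\hat t_j$ a distance $\omega/2$ along $\pm\nabla v(\hat t_j)$, choosing the sign of $v(\hat t_j)$. If the gradient vanishes, use any direction. On the ball of radius $\omega/4$ about the new point, the first-order Taylor polynomial of $v$ at $\hat t_j$ has absolute value at least $\omega Q/4$. The remainder is $O(Q\omega^2)$. By (15) and (18),
$$\int v^2\sigma^{-q-1}\gtrsim Q^2\omega^{p-2q}. \tag{20}$$

Now take $z=y'(\tau)$. The identity in (6), with (19) and (20), yields $Q\lesssim\omega^{2q-p}I_{2q-1}$. Hence
$$\|\ell'\|_\infty\lesssim\omega^{2q-p-1}I_{2q-1}.$$
This is $O(1)$ if $2q-1>p$, and $O(L)$ if $2q-1=p$. Part (i) follows from (10) and Theorem 3.2.

Finally, (4), (19) and (20) give
$$\kappa(\sigma)\lesssim\omega^{2q-p-2}I_{2q-2}.$$
This bounds $\kappa(\sigma(0))$ in terms of $\mu_0$. Then (11) and (18) give $\ln\bar\kappa=O(L)$, which proves (ii). If $q>1+p/2$, the same estimate gives $\kappa(\sigma)=O(1)$ along the whole path, and (iii) follows from the last part of Theorem 3.2. $\square$

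The case $p=q=1$ is the ordinary logarithmic barrier on an interval. It includes the problem

$$\max\ -y_2,\qquad y_1\cos2\pi t+y_2\sin2\pi t\le1\quad(0\le t\le1),$$

on which Powell [10] showed that a semi-infinite form of Karmarkar's algorithm can converge to a non-optimal point. This problem is regular, with $J=1$ and $t_1=3/4$.

For $p\ge3$ and $\rho_0=0$, the logarithmic barrier cannot be used. A central point with $q=1$ and small $\mu$ would satisfy (16) and (17). But then (15) and (16) bound $\int\sigma^{-1}$ independently of $\mu$, which contradicts (17).

## 5. Concluding remarks

Invariance is compatible with the $O(\sqrt nL)$ bound, and with a much finer guarantee. Up to logarithmic factors, the algorithm given here does as well on each instance as any polygonal trajectory within a fixed factor of the central path. Its number of factorizations is governed by the invariant quantity $N_r$. Once $N_r$ is given, the number of constraints, or the roughness in the semi-infinite case, affects only the number of solves, and only through a logarithm.

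Several questions remain. Our constant for solves is a large power of the factor $R$, so we obtain nothing useful against general wide-neighborhood trajectories, for which $R$ may grow with $n$. The constants in Theorem 4.3 depend on the problem, and Theorem 4.1 gives no useful rate for merely continuous data. We also do not know whether the logarithmic dependence of the number of solves on roughness is necessary.
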